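# Worst-Case Coding Delay of Dense and Chunked Network Codes over Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random linear network code (dense code) achieves the capacity of a line network under losses that are independent of the code. We ask how one such code, with coefficients drawn once and attached to the transmissions, performs under the *worst* loss pattern in which link $i$ loses at most $\delta_i\ell+b$ of any $\ell$ consecutive packets. Fix the field $\mathbb F_Q$ and the number of links. For regular transmissions and a message of $k$ packets, with $b\to\infty$ and $b=o(k)$, the worst-case delay divided by $k$ converges in probability to $1/R^*$, where $R^*$ is given by a one-dimensional recursion. Under an explicit condition (moderate losses and a rate not too close to zero), the gaps between the Singleton and Gilbert–Varshamov bounds of successive links add up in $R^*$. On a long enough line, with probability $1-O(e^{-cb})$, some pattern prevents decoding forever. Fourteen binary links with 1% loss suffice. If $b/\sqrt k\to\infty$, using a fixed number $q$ of chunks has the effect of multiplying the loss rates by $q$. Finally, under the explicit condition for field size $Q^d$, and when the last link is a worst link, a rank-metric precode with a fixed number $d-1$ of redundant packets has the same first-order effect as enlarging the field to size $Q^d$.

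## I. Introduction

In a dense code, every node forwards random linear combinations of what it has received. Such codes reach the min-cut capacity of lossy line networks without feedback [1]. Chunked codes (CC) [2] lower the computational cost by coding within disjoint parts of the message. The speed of either scheme is measured by its coding delay, the time the sink needs to recover the message.

For deterministic traffics this delay was bounded in [2]. For Bernoulli losses, Pakzad *et al.* [3] treated two identical links, and Dikaliotis *et al.* [4] treated lines with a unique worst link over very large fields. Heidarzadeh and Banihashemi [5] bounded the delay of binary dense codes and CC for arbitrary loss rates. They also separated the two sources of randomness: their *average coding delay* fixes the code and averages over a class of traffics.

We ask what happens when that average is replaced by a maximum. Is one randomly drawn code good for all traffics of a class at once? This is the relevant guarantee when the coefficients come from a stored table or a public seed. The results above do not provide it, since even an "arbitrary" traffic is fixed there before the code is drawn.

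Guarantees of this kind are known for large fields. Koetter and Médard [6] showed that one choice of coefficients can serve a set of failure patterns if the field is large compared with that set. Haeupler and Karger [7, Theorem 6.1] showed that random coding withstands an adversary who knows all coefficients, with field size $n^{\Omega(k)}$ for $k$ messages and $n$ nodes. Gilbert–Varshamov (GV) type existence bounds for network errors appear in [8], [9]. For a single link and a fixed field, the answer is the GV rate, which is exact for random linear codes [10]. We know of no earlier determination of the worst-case rate once relays recode.

Throughout, the field size $Q$ and the length $L$ are fixed. Link $i$ may lose $\delta_i\ell+b$ of any $\ell$ consecutive packets, where $b\to\infty$ and $b=o(k)$. Our contributions are as follows.

- We determine the worst-case delay of dense codes to first order, for all loss rates and regular transmissions (Theorem 1). Under condition (5) below, the corresponding rate is
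$$R^*=\min_{1\le j\le L}\Big\{1-\delta_j-\sum_{i\le j}\big(H_Q(\delta_i)-\delta_i\big)\Big\},$$
where $H_Q$ is the $Q$-ary entropy. Unlike the capacity, it depends on the order of the links.
- For every field and every positive loss rate, on a long enough line of identical links, some pattern blocks decoding forever with probability $1-O(e^{-cb})$ (Theorem 2).
- For $b/\sqrt k\to\infty$, we obtain the exact rate of CC with a fixed number of chunks (Theorem 3) and of dense codes with Poisson transmissions (Theorem 5).
- We bound from both sides the rate of a dense code with a rank-metric precode of fixed redundancy $d-1$. The bounds meet when the last link is a worst link and (5) holds for field size $Q^d$ (Theorem 4).

Most of the work lies in showing that bad patterns exist. We track projections of the encoding vectors, as Haeupler does in [11]. We then pass from link to link a measure of bounded energy, in the spirit of Lyons's second-moment method on trees [12]. For $d>1$, every possible linear dependence between two candidates must be controlled, as in the threshold theorem of [13].

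## II. Network Model and Problem Setup

### A. Transmission and Loss Model

The source $v_0$ holds $k$ message vectors over $\mathbb F=\mathbb F_Q$, and $v_L$ is the sink. Link $i$ joins $v_{i-1}$ to $v_i$ and carries $N_i(t)$ transmissions during $(0,t]$, at distinct times. A packet received at time $t$ may be used in a transmission at time $t$.

A schedule is *$\Delta$-balanced up to time $n$*, with rates $\lambda_i\in(0,1]$ and $\Delta\ge1$, if $|N_i(t)-\lambda_it|\le\Delta$ for all $i$ and all $t\le n$. *Regular* transmissions occur at times $1,2,\dots$ They are $1$-balanced with $\lambda_i=1$.

Fix $\delta_i\in(0,1]$, and put $p_i=1-\delta_i$ and $p=\min_i\lambda_ip_i$. A loss pattern is *admissible with allowance $b$* if, for every $i$ and $\ell$, at most $\delta_i\ell+b$ of any $\ell$ consecutive packets on link $i$ are lost. This is a leaky-bucket constraint [14]. If $b/\sqrt k\to\infty$, Kolmogorov's inequality shows that Bernoulli losses with these rates are admissible up to time $O(k)$, with probability tending to one.

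### B. Assumptions

A packet on link 1 has one coefficient for each message vector. A packet sent at time $t$ on link $i>1$ has one coefficient for each transmission on link $i-1$ up to time $t$, and a lost packet contributes zero. All coefficients are independent and uniform in $\mathbb F$, and they are drawn once. For each fixed pattern, this is the dense code of [5]. Memory is unlimited, and the sink knows the global encoding vectors of the packets it receives.

### C. Problem Setup

The *deficiency* at time $t$ is $k$ minus the rank of the global encoding vectors received by the sink. For $1\le d\le k$, let $W_d$ be the supremum, over admissible patterns, of the first time at which the deficiency is less than $d$. The *worst-case coding delay* is $W=W_1$. It is a function of the code and may be infinite. The variables $W_d$ with $d>1$ will describe precoding.

### D. Notations

Fix $d$, and put $z=Q^d$ and $\theta=1-1/z$. Define
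$$h(x)=-x\log_zx-(1-x)\log_z(1-x),\qquad H(x)=h(x)+x\log_z(z-1),$$
$$G(\delta)=1-\max_{0\le e\le\delta}H(e),\qquad g(\delta)=\max_{0\le e\le\delta}\big(H(e)-e\big),\qquad \kappa(\delta)=1-H(\theta+\delta/z).$$
Thus $G$ is the GV rate for an alphabet of size $z$. For $0\le e\le w\le1$, let
$$J(w,e)=H(w)+w\,h(e/w)=H(e)+(1-e)H\Big(\frac{w-e}{1-e}\Big),\tag{1}$$
where a term with a zero prefactor is zero. For $A\ge0$, let
$$\Phi_\delta(A)=A-1+\max\{J(w,e):\ 0\le e\le w\le1,\ e\le\delta,\ H(w)\ge1-A\}.\tag{2}$$
Given $R\ge0$, define
$$a_0=R,\qquad a_i=\lambda_i\Phi_{\delta_i}(a_{i-1}/\lambda_i).\tag{3}$$
Call $R$ *unsafe* if $a_{j-1}>\lambda_jG(\delta_j)$ for some $1\le j\le L$, and *safe* otherwise. Let $R_z^*$ be the infimum of the unsafe values. We compare it with
$$\bar R_z=\min_{1\le j\le L}\Big\{\lambda_jp_j-\sum_{i\le j}\lambda_ig(\delta_i)\Big\}\tag{4}$$
under the condition
$$\delta_i\le\frac{z-1}{2z-1}\quad\text{and}\quad\bar R_z\ge\lambda_i\kappa(\delta_i)\qquad\text{for all }i.\tag{5}$$
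The second requirement is mild. For $z=2$ and $\delta=0.01$, we have $\kappa(\delta)<10^{-4}$.

Positive constants $c,C$ may change from line to line. They depend on $Q,L,d,\delta_i,\lambda_i$ and the rates named in a statement, but never on $k,n,b,\Delta$ or the parameter $K$ used below. We set $1/0=\infty$.

## III. Regular Transmissions and Worst-Case Losses

The theorems of this section concern regular transmissions. We prove the lemmas for balanced schedules, because CC and Poisson transmissions require this.

### A. Dense Codes

We begin with the properties of the recursion.

**Lemma 1.**

(a) $\Phi_\delta$ is continuous, $\Phi_\delta(A)-A$ is nondecreasing, and $\Phi_\delta(0)=\theta h(\min\{\delta/\theta,1/2\})>0$. In particular, all $R>R^*_z$ are unsafe.

(b) If $A\le G(\delta)$ and $e\le\delta$, then $A-1+J(w,e)\le H(w-e)$.

(c) Under (5), $R_z^*=\bar R_z$ and $g(\delta_i)=H(\delta_i)-\delta_i$.

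*Proof.* (a) The feasible set in (2) grows with $A$, and it forces $w=\theta$ when $A=0$. The function $J$ is concave, and the constraints are jointly convex in $(A,w,e)$. Hence $\Phi_\delta$ is concave, and so continuous for $A>0$. Continuity at zero follows from compactness.

(b) We have $A-1+H(e)\le0$. Concavity and $H(0)=0$ give $(1-e)H(\frac{w-e}{1-e})\le H(w-e)$. Now use (1).

(c) By (1), $J(w,e)-1\le H(e)-e$, with equality at $w=\theta+e/z$. The function $H(e)-e$ increases up to $e=(z-1)/(2z-1)$. So under (5), $g(\delta_i)=H(\delta_i)-\delta_i$ and $G(\delta_i)=p_i-g(\delta_i)$. Moreover $\Phi_{\delta_i}(A)\le A+g(\delta_i)$, with equality when $A\ge\kappa(\delta_i)$. It follows that every $R<\bar R_z$ is safe. For $R>\bar R_z$ we have $a_i\ge R$, so equality holds at every step and $R$ is unsafe. ∎

A *probe* is a $d\times k$ matrix $X$ of rank $d$. Given a probe and a loss pattern, the *label* of a packet is $X$ times its global encoding vector. The *state* $V_i(t)$ is the $d\times N_i(t)$ matrix of labels on link $i$, with the columns of lost packets set to zero. Put $V_0(t)=X$. We use two facts repeatedly.

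- A packet sent on link $i$ at time $t$ has label $V_{i-1}(t)\mathbf c$, where $\mathbf c$ is its own uniform coefficient vector.
- The deficiency at time $n$ is at least $d$ if and only if some probe has $V_L(n)=0$.

We also use the following estimate. For fixed $x>0$, $M=O(n)$ and $b=o(n)$,
$$\sum_{j\le y+b}\binom Mjx^j\le Q^{o(n)}\max_{j\le y}\binom Mjx^j\tag{6}$$
uniformly in $y\ge0$. Indeed, a set of size at most $y+b$ splits into sets of sizes at most $y$ and $b+1$.

The first bound counts reachable states. It shows that $a_i$ is an upper bound on their growth rate at $v_i$.

**Lemma 2.** Let $d=1$, $0<R<R_Q^*$ and $n=k/R$. If the schedule is $\Delta$-balanced up to time $n$ and $b,\Delta=o(k)$, then $\Pr\{W\le n\}\to1$.

*Proof.* Choose $\gamma>0$ such that $R+\gamma$ is safe, and start (3) from $a_0=R+\gamma$. The *onset* of a state $V_i(n)$ is the time of its first nonzero entry. The zero state has onset $n$, and source states have onset $0$.

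We claim that, with probability tending to one, for every $s$ the number of distinct states $V_i(n)$ with onset $s$ is at most
$$Q^{a_i(n-s)-\gamma n+o(n)}.\tag{7}$$
Here all probes and admissible patterns are allowed, and $o(n)$ is uniform in $s$. Taking $s=n$ excludes the zero state, so the claim for $i=L$ proves the lemma. The claim holds for $i=0$.

Condition on the coefficients of links $1,\dots,i-1$, and assume (7) at $v_{i-1}$. Write $\delta=\delta_i$ and $A=a_{i-1}/\lambda_i$, so that $A\le G(\delta)$. A state at $v_{i-1}$ with onset $s$ produces zero labels on link $i$ before time $s$. From time $s$ on, it produces independent uniform labels.

Suppose that it leads to a state with onset $s'\ge s$. Let $n_1$ and $n_2$ be the numbers of transmissions on link $i$ in $[s,s')$ and $[s',n]$. Every packet with a nonzero label in the first interval must be lost, so there are at most $\delta n_1+b$ of them. By (6), this has probability at most $Q^{-n_1G(\delta)+o(n)}$. The second interval has exactly $wn_2$ nonzero labels with probability at most $Q^{-n_2(1-H(w))}$.

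Now $a_{i-1}(n-s)=A(n_1+n_2)+o(n)$ and $A\le G(\delta)$. So the expected number of input states meeting both requirements is at most
$$Q^{n_2(A-1+H(w))-\gamma n+o(n)}.$$
There are $O(n^3)$ triples $(s,s',w)$. By Markov's inequality, with probability tending to one the same bound holds for all the actual numbers, after multiplication by $n^4$. In particular, no triple with $H(w)<1-A$ occurs.

By (6), each remaining input state yields at most $Q^{o(n)}\max_{e\le\min\{\delta,w\}}Q^{n_2wh(e/w)}$ output states with onset $s'$. Multiplying, summing over $s$ and $w$, and using (2) gives (7) at $v_i$. ∎

To reverse this bound, we need many states at each node that soon become linearly independent of one another. We first study one block of $m$ packets, for general $d$.

Let $0\le e\le w\le1$ be rational. Define a law $P$ for $(u,y)\in\mathbb F^d\times\mathbb F^d$ as follows:

- with probability $1-w$, $u=y=0$;
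- with probability $w-e$, $u=y$ is a uniform nonzero vector;
- with probability $e$, $u$ is a uniform nonzero vector and $y=0$.

The last case represents a loss. Writing $\mathsf H$ for Shannon entropy to base $Q$, we have
$$\mathsf H(u)=dH(w),\qquad\mathsf H(y)=dH(w-e),\qquad\mathsf H(u,y)=dJ(w,e).$$

Take $m$ such that $mP$ is integer valued. Let $B$ be the set of pairs $(U,Y)$ of $d\times m$ matrices whose column pairs have empirical law $P$. Put $f=Q^{dm}|B|^{-1}\mathbf 1_B$, so that $\mathbb E\sum_Yf(U,Y)=1$ for uniform $U$.

A subspace $\Lambda$ of pairs of row vectors in $\mathbb F^d\times\mathbb F^d$ *annihilates* $(U,U')$ if $\xi U+\xi'U'=0$ for all $(\xi,\xi')\in\Lambda$. Call $\Lambda$ *transversal* if both projections are injective on it. For transversal $\Lambda,\Lambda'$ of dimensions $r,r'$, let $(U,U')$ be uniform among the pairs annihilated by $\Lambda$, and put
$$\Gamma(\Lambda,\Lambda')=\mathbb E\sum_{Y,Y'}f(U,Y)f(U',Y')\,\mathbf 1\{\Lambda'\text{ annihilates }(Y,Y')\}.\tag{8}$$
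Note that $\Gamma(0,0)=1$.

**Lemma 3.** If $H(w)\ge\alpha$, $H(w-e)\ge\beta$ and $J(w,e)\ge\alpha+\beta$, then
$$\Gamma(\Lambda,\Lambda')\le(m+1)^{z^2}Q^{m((1-\alpha)r-\beta r')}.$$

*Proof.* The subspace $\Lambda$ annihilates $Q^{m(2d-r)}$ pairs. Hence $\Gamma$ is $Q^{mr}$ times the probability that two independent uniform elements $(U,Y)$ and $(U',Y')$ of $B$ satisfy both sets of relations.

Let the rows of $S$ and $S'$ be bases of the second projections of $\Lambda$ and $\Lambda'$. Given $(U,Y)$, the relations prescribe $(SU',S'Y')$. By symmetry under column permutations, this pair is uniform on a type class. That class has at least $(m+1)^{-z^2}Q^{m\mathsf H(Su,S'y)}$ elements [15, Theorem 11.1.3]. It therefore suffices to prove
$$\mathsf H(Su,S'y)\ge r\alpha+r'\beta.$$

The law $P$ is invariant under $GL_d(\mathbb F)$, and any two subspaces have a common adapted basis. So we may assume that $S$ and $S'$ select sets of coordinates $I$ and $I'$. Since conditioning reduces entropy, the chain rule gives
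$$\mathsf H(u_I,y_{I'})\ge\sum_{j\in I}\mathsf H(u_j\mid u_{<j})+\sum_{j\in I'}\mathsf H(y_j\mid u,y_{<j}).$$
The left side is unchanged when $I$ and $I'$ are permuted together. Averaging over permutations, as in the proof of Shearer's inequality, gives
$$\mathsf H(u_I,y_{I'})\ge\frac{r-r'}d\,\mathsf H(u)+\frac{r'}d\,\mathsf H(u,y).$$
For $r\ge r'$, this is at least $r\alpha+r'\beta$. For $r<r'$, exchange the roles of $u$ and $y$. ∎

Fix a horizon $n$. A *family* at $v_i$ is a probability measure $\mu$ on pairs $\omega$, each consisting of a probe and a loss pattern for links $1,\dots,i$ up to time $n$. It may depend on the coefficients of these links only.

For two members $\omega,\omega'$, let $\Lambda_t$ be the largest subspace annihilating their states at time $t$, and put $r(t)=\dim\Lambda_t$. These subspaces decrease with $t$. They are transversal once both states have rank $d$.

Call $\mu$ *$(a,K)$-spread* if all its members are admissible with allowance $K$, all their states have rank $d$ at time $K$, and
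$$\mathcal E_a(\mu):=\sum_{\omega,\omega'}\mu(\omega)\mu(\omega')\,Q^{a\int_0^nr(t)\,dt}\le Q^K.$$
The next lemma carries such a family across one link.

**Lemma 4.** Let the schedule be $\Delta$-balanced up to time $n$. Let $\mu$ be $(a,K)$-spread at $v_{i-1}$, with $a>0$, $K\ge\Delta$ and $n\ge CK$. Each statement below holds with probability at least $1-5Q^{-K}$ over the coefficients of link $i$.

(i) If $a>\lambda_iG(\delta_i)$, some member extends to a pattern with allowance $CK$ for which $V_i(n)=0$.

(ii) If $a\le\lambda_iG(\delta_i)$ and $0<a'<\lambda_i\Phi_{\delta_i}(a/\lambda_i)$, there is an $(a',CK)$-spread family at $v_i$.

*Proof.* Drop the index $i$ from $\lambda_i,\delta_i$, and write $A=a/\lambda$ and $A'=a'/\lambda$.

*Step 1: the block law.* In case (ii), choose $0\le A_0<A$ with $\Phi_\delta(A_0)>A'$. By Lemma 1(b), a maximizer of (2) at $A_0$ satisfies
$$H(w)>1-A,\qquad H(w-e)>A',\qquad J(w,e)>1-A+A'.$$
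These inequalities persist for nearby rational $w,e$ with $e\le\delta$. Lemma 3 then applies with $\alpha=1-A+\varepsilon$ and $\beta=A'+2\varepsilon$, for a small $\varepsilon>0$.

In case (i), take a rational $w=e\le\delta$ with $H(e)>1-A$. Apply Lemma 3 with $\alpha=1-A+\varepsilon$ and $\beta=0$. In this case we set $A'=0$ and use only $\Lambda'=0$.

Fix $m$ with $mP$ integer valued and $(m+1)^{z^2}\le Q^{\varepsilon m}$. In both cases,
$$\Gamma(\Lambda,\Lambda')\le Q^{m(Ar-(A'+\varepsilon)r')}.\tag{9}$$
For $r=r'=0$, this follows from $\Gamma(0,0)=1$.

*Step 2: the extensions.* Let $t_0=C_1K$, with $C_1\ge1$ chosen below. Divide the transmissions of link $i$ in $(t_0,n]$ into blocks $\nu=1,\dots,M$ of length $m$, leaving fewer than $m$ at the end. For each $\omega$, the label matrices $U_\nu(\omega)$ of the blocks are independent and uniform.

Give the extension $(\omega,Y_1,\dots,Y_M)$ the weight $\mu(\omega)\prod_\nu f(U_\nu(\omega),Y_\nu)$. Let $Z$ be the total weight, so that $\mathbb EZ=1$. An extension of positive weight is realized by losing the packets at which $Y_\nu$ differs from $U_\nu$. There are exactly $em$ of these in each block, so this pattern on link $i$ is admissible with allowance $2m$.

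*Step 3: pairs of members.* Fix $\omega,\omega'$. Let $\Gamma_\nu(\Lambda')$ be the expectation (8), taken over their actual labels in block $\nu$. Let $r_\nu$ be the value of $r(t)$ at the first transmission of that block.

If $\Lambda_t$ is constant during the block, the two label matrices are uniform among the pairs it annihilates, so (9) applies. There are at most $d$ other blocks. In these we use $\Gamma_\nu\le Q^{2dm}$, which costs only a constant factor.

For each $1\le\ell\le d$, the set $\{t\in(t_0,n]:r(t)\ge\ell\}$ is an interval starting at $t_0$. If its length is $T$, it contains at most $(\lambda T+2\Delta)/m+1$ block beginnings. Summing over $\ell$ gives
$$m\sum_\nu r_\nu\le\lambda\int_{t_0}^nr(t)\,dt+d(2\Delta+m).$$
Thus, for transversal subspaces $\Lambda'_\nu$ of dimensions $r'_\nu$,
$$\prod_\nu\Gamma_\nu(\Lambda'_\nu)\le Q^{C_0K+a\int_{t_0}^nr(t)\,dt}\prod_\nu Q^{-(A'+\varepsilon)mr'_\nu},\tag{10}$$
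where $C_0$ does not depend on $C_1$.

*Step 4: the total weight.* Different blocks use independent coefficients. Hence
$$\mathbb EZ^2=\sum_{\omega,\omega'}\mu(\omega)\mu(\omega')\prod_\nu\Gamma_\nu(0).$$
If $r(t_0)=0$, the product equals one. Otherwise $\int_0^{t_0}r(t)\,dt\ge t_0$. By (10),
$$\operatorname{Var}Z\le Q^{C_0K-at_0}\,\mathcal E_a(\mu)\le Q^{-K},$$
once $C_1\ge(C_0+2)/a$. By Chebyshev's inequality, $Z\ge1/2$ with probability at least $1-4Q^{-K}$.

In case (i), an extension of positive weight has $Y_\nu=0$ for all $\nu$. Losing also the at most $CK$ packets outside the blocks gives $V_i(n)=0$.

*Step 5: the new family.* In case (ii), let $\mu'$ be the weight divided by $Z$, with no losses outside the blocks. Since $w>e$, the matrix $Y_1$ contains every nonzero vector as a column. So all states at $v_i$ have rank $d$ by time $CK$.

For two extensions, let $\Lambda'_\nu$ be the largest subspace annihilating their states at $v_i$ at the end of block $\nu$. These form a decreasing chain of transversal subspaces, and $\Lambda'_\nu$ annihilates $(Y_\nu,Y'_\nu)$.

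Let $r'(t)$ be the corresponding dimension at time $t$. If exactly $s$ blocks have $r'_\nu\ge\ell$, then $r'(t)\ge\ell$ forces $t\le t_0+((s+1)m+2\Delta)/\lambda$. Summing over $1\le\ell\le2d$ gives
$$a'\int_0^nr'(t)\,dt\le A'm\sum_\nu r'_\nu+CK.$$
Sum over all possible chains and apply (10). This yields
$$\mathbb E\big[Z^2\mathcal E_{a'}(\mu')\big]\le Q^{CK}\,\mathcal E_a(\mu)\sum_{\text{chains}}Q^{-\varepsilon m\sum_\nu r'_\nu},$$
where the bracket is zero if $Z=0$.

A decreasing chain is determined by how often each nonzero subspace occurs in it. The last sum is therefore at most $(1-Q^{-\varepsilon m})^{-D}$, where $D$ is the number of subspaces of $\mathbb F^{2d}$. This is a constant. Markov's inequality and Step 4 now give $\mathcal E_{a'}(\mu')\le Q^{CK}$, with probability at least $1-5Q^{-K}$. ∎

**Lemma 5.** Let $R>0$ be unsafe for $z=Q^d$, and let $n=k/R$. If the schedule is $\Delta$-balanced up to time $n$ and $b\ge C\Delta$, then $\Pr\{W_d>n\}\ge1-Ce^{-cb}$.

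*Proof.* If $N_1(n)\le b$, lose every packet on link 1 up to time $n$. Otherwise $n\ge b/2$. Take $K=b/C_2$, with $C_2$ so large that all multiples of $K$ arising below are at most $b/2$.

At the source, let $\mu$ be uniform on the probes. A uniform $d\times k$ matrix has rank $d$ with probability greater than $1/4$. So a transversal subspace of dimension $r$ annihilates two independent probes with probability at most $4Q^{-rk}$. Since $Rn=k$, we get $\mathcal E_R(\mu)\le C$. Hence $\mu$ is $(R,K)$-spread.

Let $j$ be the first index with $a_{j-1}>\lambda_jG(\delta_j)$. By continuity, there are $a'_0=R$ and $0<a'_i<\lambda_i\Phi_{\delta_i}(a'_{i-1}/\lambda_i)$, for $1\le i<j$, such that $a'_{j-1}>\lambda_jG(\delta_j)$. They satisfy $a'_i\le a_i$.

Apply Lemma 4(ii) on links $1,\dots,j-1$ and Lemma 4(i) on link $j$. We obtain a probe and a pattern with $V_j(n)=0$, and hence $V_L(n)=0$. Complete the pattern with no further losses. ∎

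Lemmas 2 and 5, together with Lemma 1, prove the following.

**Theorem 1.** Consider a dense code with regular transmissions, and let $b\to\infty$ with $b=o(k)$. Then
$$W/k\to1/R_Q^*\quad\text{in probability}.$$
Under (5) with $z=Q$, we have $R_Q^*=\bar R_Q$.

The recursion has $a_1>0$ even when $R=0$. In other words, the choice of losses alone can generate a spread family, with no limit on the horizon.

**Theorem 2.** Consider a dense code with regular transmissions, and suppose that $R=0$ is unsafe for $z=Q$. For every $k\ge1$ and every $b$, with probability at least $1-Ce^{-cb}$, there is an admissible pattern under which the sink never decodes. For identical links, the hypothesis holds whenever $(L-1)\Phi_\delta(0)>G(\delta)$.

*Proof.* We may assume that $b$ is large. Fix a horizon $n>b$, and take $K$ to be a small constant multiple of $b$. Given $0<a'<\Phi_{\delta_1}(0)$, we construct an $(a',CK)$-spread family at $v_1$.

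By Lemma 1(a), Stirling's formula and the law of large numbers, we can choose $\varepsilon\in(0,1/2)$ and integers $0<e_0<w_0<m$ such that
$$e_0\le\delta_1m,\qquad\binom{w_0}{e_0}^{1-2\varepsilon}\ge Q^{(a'+\varepsilon)m},$$
and such that a uniform word of length $m$ has at least $w_0$ nonzero symbols with probability at least $1-\varepsilon$.

Fix one probe. Divide link 1 into blocks of length $m$, and call a block *good* if it has at least $w_0$ nonzero labels. Apply Hoeffding's inequality and sum over $s$. With probability at least $1-Ce^{-cK}$, for every $s$, at least $(1-2\varepsilon)s-K$ of the first $s$ blocks are good. Assume this event.

Independently in each good block, lose a uniformly chosen $e_0$-subset of the first $w_0$ packets with nonzero labels. This defines a family with allowance $2m$, whose states are nonzero by time $CK$. Two nonzero states can be dependent only if they have the same support. This requires equal choices in all completed good blocks. So two independent members satisfy
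$$\Pr\{r(t)\ge1\}\le Q^{CK-(a'+\varepsilon)t}.$$
Also $r(t)\le2$ always, and $r(t)\le1$ after time $CK$. Integrating the tail bound gives $\mathcal E_{a'}\le Q^{CK}$, as required.

Take $a'$ close enough to $\Phi_{\delta_1}(0)$, and continue as in Lemma 5. With probability at least $1-Ce^{-cb}$, some probe and admissible pattern have $V_L(n)=0$. The constants do not depend on $n$.

These events decrease with $n$, so their intersection obeys the same bound. There are finitely many probes. König's lemma therefore gives one probe and one infinite admissible pattern with $V_L(t)=0$ for all $t$.

The last assertion follows from $a_i\ge i\Phi_\delta(0)$, which holds by Lemma 1(a). ∎

### B. Chunked Codes

Split the message into $q$ equal chunks. Each transmission selects a chunk uniformly and independently, and applies a dense code within it. These selections are part of the code. The worst-case delay $W$ now refers to decoding all chunks.

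**Theorem 3.** Fix $q$, and consider a CC with regular transmissions. Suppose that $b/\sqrt k\to\infty$ and $b=o(k)$. Then $W/k\to1/R_Q^*$ in probability, where $R_Q^*$ is computed with $\lambda_i=1$ and loss rates $\delta_i'=\min\{q\delta_i,1\}$.

*Proof.* Put $\Delta=(b\sqrt k)^{1/2}$, so that $\sqrt k=o(\Delta)$ and $\Delta=o(b)$. Fix a horizon $n=O(k)$. By Kolmogorov's inequality, with probability tending to one, the transmissions of every chunk are $\Delta$-balanced with rates $1/q$. Condition on the selections. Each chunk then carries a dense code with $k/q$ message vectors.

Any $\ell$ consecutive packets of a chunk span at most $q(\ell+2\Delta)$ slots. So an admissible pattern restricts, on each chunk, to a pattern with rates $\delta_i'$ and allowance $b+2q\Delta$.

Conversely, any $\ell$ slots contain at most $\ell/q+2\Delta$ packets of a chunk. So a pattern on one chunk, with rates $\delta'_i$ and allowance $b/2$, is admissible for the whole network when $k$ is large.

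By (3), dividing every $\lambda_i$ by $q$ divides $R_Q^*$ by $q$. Apply Lemma 2 to all chunks and Lemma 5 to one of them. ∎

### C. Dense Codes with Precoding

The patterns found above hide only a few dimensions from the sink. This suggests a rank-metric precode, as used for network erasures in [16].

Suppose that each packet has at least $k+d-1$ symbols. A Gabidulin code [17] maps the $k$ message vectors linearly and injectively to $k+d-1$ intermediate packets, so that every nonzero codeword is a matrix of rank at least $d$. Send these packets by a dense code.

If the deficiency is less than $d$, the sink's decoding matrix annihilates no nonzero codeword, so the message is determined. If the deficiency is at least $d$, the sink has fewer than $k$ independent packets, and no precode could succeed. The worst-case delay of the scheme is therefore exactly $W_d$, with $k$ replaced by $k+d-1$. This replacement does not affect the limits below.

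Lemma 5 bounds $W_d$ from below. For the other direction, put
$$\underline R_z=p-\sum_{i=1}^L\lambda_ig(\delta_i).$$

**Lemma 6.** Let $z=Q^d$, $0<R<\underline R_z$ and $n=k/R$. If the schedule is $\Delta$-balanced up to time $n$ and $b,\Delta=o(k)$, then $\Pr\{W_d\le n\}\to1$.

*Proof.* Suppose that a probe and an admissible pattern give $V_L(n)=0$. Restoring a lost packet whose label is zero changes no state and preserves admissibility. So we may require all lost packets to have nonzero labels.

Fix the probe, the pattern, and the set $I$ of delivered packets that increase the rank of the receiver's state. Since $|I|\le dL$, there are polynomially many choices of $I$. This set determines the ranks $\sigma_i(t)$ of all states, with $\sigma_0=d$ and $\sigma_L=0$.

Expose the packets in time order, breaking ties by link number. Each label is uniform in the sender's column space, which contains the receiver's. Conditionally on the past:

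- a lost packet has a nonzero label with probability at most $\theta$;
- a delivered packet on link $i$ leaves the receiver's rank unchanged with probability $Q^{-(\sigma_{i-1}-\sigma_i)}$.

The times of the packets in $I$ cut $(0,n)$ into at most $dL+1$ open intervals. In an interval of length $T$, the ranks are constant and every link delivers at least $pT-2\Delta-1-b$ packets. Also $\sum_i(\sigma_{i-1}-\sigma_i)=d$. The factors from the delivered packets outside $I$ therefore multiply to at most $z^{-pn+o(n)}$.

There are at most $z^k$ probes. Summing over probes, patterns and $I$, and using (6), we obtain
$$\Pr\{W_d>n\}\le z^{k-pn+o(n)}\prod_{i=1}^L\ \sum_{j\le\delta_iN_i(n)+b}\binom{N_i(n)}j\theta^j\le z^{k-n\underline R_z+o(n)}.$$
The last step uses $h(e)+e\log_z\theta=H(e)-e$. The right side tends to zero. ∎

**Theorem 4.** Fix $d$ and put $z=Q^d$. Consider regular transmissions, with $b\to\infty$ and $b=o(k)$. Then
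$$\Pr\{W_d>k/R\}\to1\ \text{ for }R>R_z^*,\qquad\Pr\{W_d\le k/R\}\to1\ \text{ for }0<R<\underline R_z.$$
If $p_L=p$ and (5) holds, then $W_d/k\to1/R_z^*$ in probability, and
$$R_z^*=p-\frac1{d\log_2Q}\sum_{i=1}^L\Big(h_2(\delta_i)+\delta_i\log_2(1-Q^{-d})\Big),\tag{11}$$
where $h_2$ is the binary entropy in bits.

*Proof.* The two bounds are Lemmas 5 and 6. If $p_L=p$, the minimum in (4) is attained at $j=L$, so $\bar R_z=\underline R_z$. Now apply Lemma 1(c). ∎

If all $\delta_i<1/2$, condition (5) holds for every sufficiently large $d$.

## IV. Poisson Transmissions and Worst-Case Losses

Now let the transmission times be independent Poisson processes with rates $\lambda_i$. The loss pattern may depend on these times as well as on the code.

**Theorem 5.** If $b/\sqrt k\to\infty$ and $b=o(k)$, the conclusions of Theorems 1 and 4 hold for Poisson transmissions, with the rates $\lambda_i$ in (3)–(5). The hypothesis $p_L=p$ becomes $\lambda_Lp_L=p$, and the $i$th summand in (11) is multiplied by $\lambda_i$.

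*Proof.* By Doob's maximal inequality, the schedule is $(b\sqrt k)^{1/2}$-balanced up to any given horizon $O(k)$, with probability tending to one. Condition on the schedule and apply Lemmas 1, 2, 5 and 6. ∎

## V. Discussion

### A. Dense Codes

For Bernoulli losses, both the coding delay and the average coding delay are $(1+o(1))k/p$ over every field [5]. Table I shows how different the worst case is. Its positive entries satisfy (5), and its last column follows from Theorem 2.

**Table I.** Worst-case rate $R_Q^*$ for identical links and regular transmissions.

| $Q$ | $\delta$ | Capacity $p$ | $L=1$ | $L=2$ | $L=4$ | $L=10$ | Decoding blocked forever |
|---|---|---|---|---|---|---|---|
| 2 | 0.01 | 0.99 | 0.919 | 0.848 | 0.707 | 0.282 | $L\ge14$ |
| 2 | 0.05 | 0.95 | 0.714 | 0.477 | 0.004 | 0 | $L\ge5$ |
| 2 | 0.10 | 0.90 | 0.531 | 0.162 | 0 | 0 | $L\ge3$ |
| 256 | 0.10 | 0.90 | 0.841 | 0.783 | 0.666 | 0.314 | $L\ge16$ |

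Under (5), the gap to capacity for identical links is
$$\frac{L\big(h_2(\delta)+\delta\log_2(1-1/Q)\big)}{\log_2Q}.$$
Keeping this gap fixed requires a field of size exponential in $L$. The accumulation is caused by recoding without decoding. Relays that decode GV block codes of length $N$, with $b=o(N)$ and $N=o(k)$, achieve $\min_iG(\delta_i)$ on every admissible pattern.

In the Bernoulli model of [4], the links can be interchanged freely. Here they cannot. Two binary links with loss rates $0.1$ and $0.01$ give rate $0.531$ in this order and $0.460$ in the reverse order. In general, exchanging adjacent links shows that (4) is largest when the $\lambda_ip_i$ increase along the line. It is smallest when a worst link comes last.

With Poisson transmissions, (4) also shows that a faster upstream link can *lower* the worst-case rate. Its additional packets give more ways to steer the downstream states.

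### B. Chunked Codes and Precoding

Chunking with fixed $q$ costs nothing to first order under Bernoulli losses [5]. In the worst case, the whole loss budget can be spent on one chunk. By Theorem 3, five binary chunks with 1% loss have the rates in the second row of Table I.

Precoding, in contrast, is inexpensive. By Theorem 4, a binary dense code with seven redundant packets has the positive rates in the last row of Table I, while its relays still use only XOR operations. More generally, (11) shows that the gap to capacity falls in inverse proportion to $d$.

Three questions remain open. First, our bad patterns use knowledge of future coefficients, and we prove their existence without giving an efficient way to find them. Second, for $d>1$ the bounds of Theorem 4 need not meet when the last link is not a worst link or (5) fails. Third, our impossibility results concern randomly drawn coefficients. We do not know whether carefully chosen ones, over a fixed field, can keep the worst-case rate bounded away from zero as $L$ grows.
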